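\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the local null-controllability\\ of a nonlocal semilinear heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hern\'andez-Santamar\'ia and Le Balc'h proved the small-time local null-controllability of a heat equation whose reaction term depends on the state and on its spatial mean. We give a short proof of their theorem in its original setting (dimension at most three, small data in $H^1_0$), for a somewhat larger class of reaction terms with quadratic remainder. First, we replace the mean by an explicit function of time and control the resulting local equation. Secondly, we add to its solution a multiple of a bump function supported in the control region, so that the mean takes the chosen values. The only result of control theory used in this proof is the classical cost estimate for the linear heat equation. The same argument treats Neumann boundary conditions, and it gives controllability from large data when the reaction term is globally Lipschitz and vanishes at the origin.
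\end{abstract}

\small
\tableofcontents
\normalsize

\section{Introduction}

\subsection{Motivation}

In many diffusion models, the reaction at a point depends on the total mass of the solution, see \cite{KS18}. The control theory of such equations is less developed than that of the heat equation, which is null-controllable in any time from any nonempty open set \cite{LR95,FI96}. The usual obstacle is that a Carleman estimate does not absorb an integral term, because its weights take very different sizes at different points of the domain. We refer to \cite{CCEM26} for a survey. We show here that the obstacle can be avoided when the integral term is the mean of the state: the control is able to prescribe this mean at every instant.

\subsection{Problem formulation and main results}

Fix $T>0$ and $N\in\{1,2,3\}$. Consider a bounded connected open set $\Omega\subset\R^N$ with $C^2$ boundary and a nonempty open set $\omega\subset\Omega$. We write
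\[
\mean{w}:=\frac1{|\Omega|}\int_\Omega w(x)\dd x
\]
and study the control system
\begin{equation}\label{eq:main}
\begin{cases}
\partial_t y-\Delta y=f\big(y,\mean{y}\big)+h1_\omega&\text{in }(0,T)\times\Omega,\\
y=0&\text{on }(0,T)\times\partial\Omega,\\
y(0,\cdot)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Weak solutions are sought in $L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$.

\begin{theo}\label{th:main}
Let $a,b\in\R$, let $g_1,g_2,g_3\in W^{1,\infty}(\R^2)$, and set
\begin{equation}\label{eq:f}
f(u,v)=au+bv+g_1(u,v)u^2+g_2(u,v)uv+g_3(u,v)v^2.
\end{equation}
For every $T>0$ there is $\delta>0$ with the following property. If $y_0\in H^1_0(\Omega)$ and $\norm{y_0}_{H^1(\Omega)}\le\delta$, then there is $h\in L^2((0,T)\times\omega)$ for which \eqref{eq:main} has a unique weak solution $y$, and this solution satisfies $y(T,\cdot)=0$.
\end{theo}

\begin{rmk}
Two comments on \eqref{eq:f} are in order.
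\begin{itemize}
\item The main theorem of Hern\'andez-Santamar\'ia and Le Balc'h \cite[Theorem 1.1]{HSLB} is the case where $g_3=0$, $g_2$ depends only on $u$, and $g_1,g_2$ tend to zero at infinity. These restrictions, discussed in \cite[Section 5.1]{HSLB}, are not needed here. For instance, the nonlocal Fisher--KPP term $f(u,v)=u(B-v)$ is allowed without truncation.
\item Even under these restrictions $f$ need not be globally Lipschitz, as $g_1=(1+u^2+v^2)^{-1/4}$ shows. For this reason we prove existence up to time $T$ and uniqueness as part of the theorem.
\end{itemize}
\end{rmk}

Section~\ref{sec:comments} contains three by-products of the proof. Under \eqref{eq:f} and for small data in $H^1$, we treat Neumann conditions, and we control a shadow system uniformly in its relaxation time. For globally Lipschitz $f$ with $f(0,0)=0$, we control all data in $H^1_0$, in any dimension and with a nonlocal diffusion coefficient.

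\subsection{Strategy of the proof and bibliographical comments}

Linear heat equations with an integral term were studied in \cite{FCLZ16} by compactness--uniqueness, for analytic kernels with rapidly decaying Fourier coefficients. In \cite{ELT22,Oli26}, analyticity is replaced by the Fattorini--Hautus test. The constant kernel, which appears when \eqref{eq:main} is linearized, violates the decay condition of \cite{FCLZ16}, see \cite[Section 1.3]{HSLB}. In one dimension it is covered by the spectral analysis of \cite{MT18}. Related linear problems come from equations with nonlocal diffusion. They are handled by compactness--uniqueness in \cite{FCLNN19}, and by a Carleman inequality for the constant kernel in a work of L\'imaco and Nina-Huaman described in the introduction of \cite{LLY25}.

The proof in \cite{HSLB} regards \eqref{eq:main} as the limit of a $2\times2$ reaction-diffusion system with two singular parameters. It requires a Carleman estimate for this system which is uniform in both parameters, then the source term method, and finally a passage to the limit. See \cite{HSZ20,HSPG23,BHS23} for other control problems approached through such limits.

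Our proof involves no auxiliary system, and no observability or unique continuation property for a nonlocal operator. It has two steps.
\begin{itemize}
\item We choose a function $m(t)$ which starts from $\mean{y_0}$ and vanishes for $t\ge T/2$. We then steer to zero the solution $z$ of the \emph{frozen} equation, in which $\mean y$ is replaced by $m$. This equation is local.
\item We take $\chi\in C_c^\infty(\omega)$ with $\mean\chi=1$ and set
\[
y=z+\big(m-\mean z\big)\chi .
\]
Then $\mean y=m$, and $y=z$ outside $\omega$. So $y$ solves the nonlocal equation outside $\omega$. Whatever is left over inside $\omega$ is the control.
\end{itemize}

The first step is classical, and we prove it only to be self-contained. We use the time iteration of Alabau-Boussouira, Cannarsa and Urbani \cite{ABCU22}, which is a direct form of the method of Liu, Takahashi and Tucsnak \cite{LTT13}; see also Marbach \cite{Mar26}. The second step is our contribution, and we have not met it in the literature on nonlocal parabolic equations. It has two well-known relatives. Correcting a trajectory inside $\omega$ and reading the control off the equation is the principle of the fictitious control method \cite{GBPG06,CL14}. Choosing an output first and deducing the input from it is the principle of flatness \cite{FLMR95}.

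\section{Local null-controllability of the frozen equation}

In this section, $f$ is given by \eqref{eq:f}. The letter $C$ denotes constants depending only on $\Omega,\omega,f,T$, and the norms of $L^p(\Omega)$ and $H^1(\Omega)$ are written without mention of $\Omega$. For an interval $I=(s,s')\subset(0,T)$, we use the Banach space
\[
X(I):=H^1(I;L^2(\Omega))\cap L^2(I;H^2(\Omega)\cap H^1_0(\Omega))\subset C(\overline I;H^1_0(\Omega)),
\]
with the norm
\[
\norm z_{X(I)}:=\norm{\partial_tz}_{L^2(I\times\Omega)}+\norm z_{L^2(I;H^2(\Omega))}+\max_{t\in\overline I}\norm{z(t)}_{H^1}.
\]
Given a function $m=m(t)$, the frozen equation is
\begin{equation}\label{eq:frozen}
\partial_tz-\Delta z=f(z,m)+k1_\omega\quad\text{in }I\times\Omega,\qquad z(s)=z_0,\qquad z\in X(I).
\end{equation}

\begin{prop}\label{prop:frozen}
There are $\delta_0,C>0$ with the following property. Let $z_0\in H^1_0(\Omega)$ and $m\in L^\infty(0,T)$ satisfy
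\[
m=0\ \text{ on }(T/2,T),\qquad \norm{z_0}_{H^1}+\norm m_{L^\infty(0,T)}\le\delta_0 .
\]
Then there are $k\in L^2((0,T)\times\omega)$ and a solution $z$ of \eqref{eq:frozen} on $(0,T)$ such that $z(T)=0$ and $\norm z_{X(0,T)}\le C$.
\end{prop}

\subsection{Preliminaries on the linear heat equation}

We quote two standard facts about the problem
\begin{equation}\label{eq:lin}
\partial_t\ell-\Delta\ell-a\ell=F\quad\text{in }I\times\Omega,\qquad \ell(s)=z_0 .
\end{equation}

\begin{lem}\label{lem:heat}
There is $C>0$ such that the following holds for every $I=(s,s')\subset(0,T)$ and every $z_0\in H^1_0(\Omega)$.
\begin{enumerate}
\item[(i)] For $F\in L^2(I\times\Omega)$, problem \eqref{eq:lin} has a unique solution $\ell\in X(I)$, and
\[
\norm\ell_{X(I)}\le C\big(\norm{z_0}_{H^1}+\norm F_{L^2(I\times\Omega)}\big).
\]
\item[(ii)] There is $k\in L^2(I\times\omega)$ with $\norm k_{L^2(I\times\omega)}\le e^{C/|I|}\norm{z_0}_{L^2}$ such that the solution for $F=k1_\omega$ satisfies $\ell(s')=0$.
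\end{enumerate}
\end{lem}

Item (i) is maximal regularity, see \cite[Section 7.1.3]{Eva10}. The constant does not depend on $I$, as one sees by extending $F$ by zero to an interval of length $T$. Item (ii) is the null-controllability of the heat equation with its usual cost \cite{FI96,FCZ00a}.

\subsection{Fixed-point argument}

The remainder $r(u,v):=f(u,v)-au-bv$ is a sum of three products $gq$, with $g$ bounded and Lipschitz and $q$ a quadratic monomial. For $U,V\in\R^2$, we write
\[
(gq)(U)-(gq)(V)=\big(g(U)-g(V)\big)q(U)+g(V)\big(q(U)-q(V)\big)
\]
and obtain
\begin{equation}\label{eq:r}
|r(U)|\le C|U|^2,\qquad |r(U)-r(V)|\le C\big(|U|+|V|+|U|^2\big)|U-V| .
\end{equation}
Since $N\le3$, we have $H^1(\Omega)\hookrightarrow L^6(\Omega)$. Hence, if $\mu\in\R$ and $\norm{w_1}_{H^1},\norm{w_2}_{H^1},|\mu|\le R$, H\"older's inequality with $\frac12=\frac13+\frac16$ gives
\begin{equation}\label{eq:rH1}
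\norm{r(w_1,\mu)}_{L^2}\le CR^2,\qquad
\norm{r(w_1,\mu)-r(w_2,\mu)}_{L^2}\le C(R+R^2)\norm{w_1-w_2}_{H^1}.
\end{equation}

\begin{lem}\label{lem:cauchy}
There are $\eta_0\in(0,1]$ and $K\ge1$, independent of $I\subset(0,T)$, with the following property. Assume that $z_0\in H^1_0(\Omega)$ and
\[
\norm{z_0}_{H^1}+\norm m_{L^\infty(I)}+\norm k_{L^2(I\times\omega)}\le\eta\le\eta_0,
\]
and let $\ell$ solve \eqref{eq:lin} with $F=bm+k1_\omega$. Then \eqref{eq:frozen} has a solution $z$ such that
\[
\norm z_{X(I)}\le K\eta,\qquad \norm{z-\ell}_{X(I)}\le K\eta^2 .
\]
\end{lem}

\begin{proof}
Let $B$ be the closed ball of $X(I)$ with center $\ell$ and radius $\eta$. By Lemma~\ref{lem:heat}(i), its elements have norm at most $C\eta$. For $z\in B$, let $\Phi(z)$ solve \eqref{eq:lin} with $F=bm+k1_\omega+r(z,m)$. Lemma~\ref{lem:heat}(i) and \eqref{eq:rH1} give, for $z,\tilde z\in B$,
\[
\norm{\Phi(z)-\ell}_{X(I)}\le C\eta^2,\qquad
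\norm{\Phi(z)-\Phi(\tilde z)}_{X(I)}\le C\eta\norm{z-\tilde z}_{X(I)} .
\]
If $C\eta_0\le1/2$, then $\Phi$ is a contraction of $B$, and its fixed point is the required solution.
\end{proof}

\subsection{Time iteration}

On an interval where $m=0$, a null control for the linear equation leaves only a quadratic error in \eqref{eq:frozen}. We repeat this operation on intervals which accumulate at $T$.

\begin{proof}[Proof of Proposition~\ref{prop:frozen}]
For $j\ge0$, set
\[
\lambda_j:=(3/2)^j,\qquad t_j:=T-\frac T{2\lambda_j},\qquad I_j:=(t_j,t_{j+1}),
\]
so that $t_0=T/2$ and $|I_j|=T/(6\lambda_j)$. By Lemma~\ref{lem:heat}(ii), there is $M>0$ such that, for all $j$, any $\zeta\in H^1_0(\Omega)$ is steered to zero on $I_j$, for the linear equation, by a control $k$ with
\begin{equation}\label{eq:cost}
\norm\zeta_{H^1}+\norm k_{L^2(I_j\times\omega)}\le e^{M\lambda_j}\norm\zeta_{H^1}.
\end{equation}
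Fix $L\ge4M+2\log K$ so large that $e^{M-L}\le\eta_0$, and put $\delta_0:=e^{-L}/K\le\eta_0$. We construct $z$ and $k$ up to time $t_j$, by induction on $j$, in such a way that
\begin{equation}\label{eq:ind}
\norm{z(t_j)}_{H^1}\le e^{-L\lambda_j}.
\end{equation}

On $(0,t_0)$ we take $k=0$ and apply Lemma~\ref{lem:cauchy} with $\eta=\delta_0$. This gives \eqref{eq:ind} for $j=0$.

Assume \eqref{eq:ind} for some $j$. On $I_j$, take the control $k$ of \eqref{eq:cost} for $\zeta=z(t_j)$. As $m=0$ on $I_j$, Lemma~\ref{lem:cauchy} applies with $\eta=\eta_j':=e^{(M-L)\lambda_j}\le\eta_0$, and the linear solution satisfies $\ell(t_{j+1})=0$. So $z$ extends to $I_j$, with
\[
\norm{z(t_{j+1})}_{H^1}\le K(\eta_j')^2=Ke^{(2M-L/2)\lambda_j}\,e^{-L\lambda_{j+1}}\le e^{-L\lambda_{j+1}} .
\]
This closes the induction.

Finally, $\norm z_{X(I_j)}\le K\eta_j'$ and $\norm k_{L^2(I_j\times\omega)}\le\eta_j'$, and the series $\sum_j\eta_j'$ converges. The pieces of $z$ match at the times $t_j$. Therefore $k\in L^2((0,T)\times\omega)$ and $z\in X(0,T)$, with $\norm z_{X(0,T)}\le K(\delta_0+\sum_j\eta_j')$. By \eqref{eq:ind}, $z(T)=\lim_jz(t_j)=0$.
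\end{proof}

\section{Local null-controllability of the nonlocal equation}

\subsection{Prescribing the mean}

Fix $\chi\in C_c^\infty(\omega)$ with $\mean\chi=1$.

\begin{lem}\label{lem:mean}
Let $z\in X(0,T)$ and $m\in H^1(0,T)$, and set
\begin{equation}\label{eq:y}
p:=m-\mean z,\qquad y(t,x):=z(t,x)+p(t)\chi(x).
\end{equation}
Then $p\in H^1(0,T)$ and $y\in X(0,T)$, with $\norm y_{X(0,T)}\le C\big(\norm z_{X(0,T)}+\norm m_{H^1(0,T)}\big)$. Moreover $\mean y=m$ on $[0,T]$, and $y=z$ outside the support of $\chi$. Finally, $y(t)=z(t)$ at every time $t$ such that $m(t)=\mean{z(t)}$.
\end{lem}

\begin{proof}
The function $\mean z$ belongs to $H^1(0,T)$, with derivative $\mean{\partial_tz}$. This gives the regularity and the bound. Next, $\mean y=\mean z+p=m$. The last two assertions are read from \eqref{eq:y}.
\end{proof}

\subsection{Proof of the local null-controllability result}

\begin{proof}[Proof of Theorem~\ref{th:main}]
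Let $\delta:=\delta_0/(1+|\Omega|^{-1/2})$, let $\norm{y_0}_{H^1}\le\delta$, and set
\begin{equation}\label{eq:m}
m(t):=\mean{y_0}\max\Big(1-\frac{2t}T,\,0\Big).
\end{equation}
Since $|\mean{y_0}|\le|\Omega|^{-1/2}\norm{y_0}_{L^2}$, Proposition~\ref{prop:frozen} applies with $z_0=y_0$. Let $(z,k)$ be the resulting pair, and define $p$ and $y$ by \eqref{eq:y}. We have $m(0)=\mean{z(0)}$ and $m(T)=0=\mean{z(T)}$, so Lemma~\ref{lem:mean} gives
\[
y(0)=y_0,\qquad y(T)=0,\qquad\mean y=m .
\]
It follows from \eqref{eq:frozen} that $\partial_ty-\Delta y=f(y,\mean y)+h$, where
\begin{equation}\label{eq:h}
h:=k1_\omega+p'\chi-p\Delta\chi+\big[f(z,m)-f(y,m)\big].
\end{equation}
The first three terms vanish outside $\omega$. So does the bracket, because $y=z$ there. All the terms belong to $L^2((0,T)\times\Omega)$, by Lemma~\ref{lem:mean} and \eqref{eq:rH1}. Thus $h$ is an admissible control, and $y$ solves \eqref{eq:main} with $y(T)=0$. By the energy estimate of Appendix~\ref{sec:app}, there is no other weak solution.
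\end{proof}

\section{Comments and open questions}\label{sec:comments}

Nothing in this section is needed for Theorem~\ref{th:main}.

\subsection{Other boundary conditions}

The Neumann case was left open in \cite[Section 5.2]{HSLB}.

\begin{prop}\label{prop:neumann}
Theorem~\ref{th:main} and Proposition~\ref{prop:frozen} remain true for the boundary condition $\partial_ny=0$, with $H^1(\Omega)$ in place of $H^1_0(\Omega)$.
\end{prop}

\begin{proof}
In the definition of $X(I)$, replace $H^2(\Omega)\cap H^1_0(\Omega)$ by $\{w\in H^2(\Omega):\partial_nw=0\}$. In the definition of weak solutions, replace $H^{-1}(\Omega)$ by $H^1(\Omega)'$. Lemma~\ref{lem:heat} still holds as stated: item (i) is again maximal regularity, and item (ii) is proved in \cite{FCGBGP06}. Since $\chi$ has compact support, \eqref{eq:y} preserves the boundary condition. The proofs above and in Appendix~\ref{sec:app} are otherwise unchanged.
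\end{proof}

\subsection{Shadow reaction-diffusion system}

The following result answers the question raised in \cite[Section 5.3]{HSLB} about the system
\begin{equation}\label{eq:shadow}
\begin{cases}
\partial_tu-\Delta u=f(u,\xi)+h1_\omega&\text{in }(0,T)\times\Omega,\\
\tau\xi'=\mean u-\xi&\text{in }(0,T),\\
\partial_nu=0&\text{on }(0,T)\times\partial\Omega,\\
(u,\xi)(0)=(u_0,\xi_0).
\end{cases}
\end{equation}

\begin{prop}
Let $N\le3$, $T>0$, and let $f$ be given by \eqref{eq:f}. There are $\delta,C>0$ such that, if $\tau\in(0,1]$ and $\norm{u_0}_{H^1}+|\xi_0|\le\delta$, then some control $h$ with $\norm h_{L^2((0,T)\times\omega)}\le C$ steers the solution of \eqref{eq:shadow} to $(0,0)$ at time $T$.
\end{prop}

\begin{proof}
This time we prescribe $\xi$. Fix $\theta\in C^\infty([0,T];[0,1])$ equal to $1$ near $0$ and to $0$ on $[T/2,T]$, and set
\[
\gamma:=\mean{u_0}+\big(\xi_0-\mean{u_0}\big)e^{-t/\tau},\qquad \xi:=\theta\gamma,\qquad m:=\xi+\tau\xi' .
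\]
We have $|\gamma|\le C\delta$ and $\tau\gamma'=\mean{u_0}-\gamma$. Hence
\[
m=\theta\mean{u_0}+\tau\theta'\gamma,\qquad m'=2\theta'\mean{u_0}-\theta'\gamma+\tau\theta''\gamma .
\]
So $m$ is bounded in $H^1(0,T)$ uniformly in $\tau$, and $m(0)=\mean{u_0}$, $m(T)=0$.

For small $\delta$, the Neumann version of Proposition~\ref{prop:frozen}, applied with $\xi$ as the frozen function, gives a solution of $\partial_tz-\Delta z=f(z,\xi)+k1_\omega$ going from $u_0$ to $0$. Set $u:=z+(m-\mean z)\chi$. By Lemma~\ref{lem:mean}, $u$ goes from $u_0$ to $0$ and is bounded in $X(0,T)$ uniformly in $\tau$. Moreover $\mean u=m$, which is the equation for $\xi$. The function $h:=\partial_tu-\Delta u-f(u,\xi)$ vanishes outside $\omega$, and it is bounded in $L^2$ by \eqref{eq:rH1}. Uniqueness is checked in Appendix~\ref{sec:app}.
\end{proof}

\subsection{Large data and nonlocal diffusion}

Lemma~\ref{lem:mean} requires no smallness, so it also transfers global results from local equations to nonlocal ones. We use the following theorem \cite{FI96,FCZ00b}. If $F:\R\to\R$ is globally Lipschitz and $F(0)=0$, then the Dirichlet problem for $\partial_tz-\Delta z=F(z)+k1_\omega$ can be steered to zero from any datum in $L^2(\Omega)$, in any time and any dimension, with a control in $L^2$.

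\begin{prop}
Let $N\ge1$. Let $f:\R^2\to\R$ be globally Lipschitz with $f(0,0)=0$, and let $\kappa:\R\to(0,+\infty)$ be continuous. For all $T>0$ and $y_0\in H^1_0(\Omega)$, there are $h\in L^2((0,T)\times\omega)$ and $y\in X(0,T)$ such that
\[
\partial_ty-\kappa\big(\mean y\big)\Delta y=f\big(y,\mean y\big)+h1_\omega,\qquad y(0)=y_0,\qquad y(T)=0 .
\]
\end{prop}

\begin{proof}
Take $m$ as in \eqref{eq:m}, and consider $\partial_tz-\kappa(m)\Delta z=f(z,m)+k1_\omega$ with $z(0)=y_0$. In the time variable $\int_0^t\kappa(m)$, this is a heat equation whose nonlinearity $f(\cdot,m)/\kappa(m)$ is globally Lipschitz, uniformly in time. It therefore has a solution up to $t=T/2$ with $k=0$. For $t\ge T/2$ the nonlinearity is $F=f(\cdot,0)/\kappa(0)$, and the theorem just quoted gives $k$ such that $z(T)=0$. By maximal regularity, $z\in X(0,T)$.

Define $y$ by \eqref{eq:y}. By Lemma~\ref{lem:mean}, $y(0)=y_0$, $y(T)=0$ and $\mean y=m$. The function $h:=\partial_ty-\kappa(m)\Delta y-f(y,m)$ is in $L^2$ and vanishes outside $\omega$.
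\end{proof}

This is the equation proposed in \cite[Section 5.4]{HSLB}. For $\kappa\equiv1$ the Cauchy problem is well posed, so \eqref{eq:main} is globally null-controllable from $H^1_0(\Omega)$ for such $f$. For general $\kappa$ we assert only the existence of a controlled trajectory. Local results with nonlocal diffusion can be found in \cite{FCLM12,FCLNN19}.

\subsection{Limits of the method}

The proof of Theorem~\ref{th:main} uses only that $\mean\cdot$ is a bounded linear form on $L^2(\Omega)$ which does not vanish identically on $C_c^\infty(\omega)$. It therefore applies, up to the value of $\delta$, to $\int_\Omega\rho y$ for any $\rho\in L^2(\Omega)$ which is nonzero in $L^2(\omega)$. It says nothing about general kernels of infinite rank.

For the same reason, we do not recover \cite[Theorem 1.4]{HSLB}, the uniform controllability of the reaction-diffusion system through which the original proof passes. In that system the coupling is a function of $x$ rather than a number. We do not know whether a correction such as \eqref{eq:y} can shorten the proof of that result too.

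\appendix

\section{Energy estimate and uniqueness}\label{sec:app}

Let $f$ be given by \eqref{eq:f} and $N\le3$. Let $y\in X(0,T)$ solve \eqref{eq:main}, and let $\tilde y$ be a weak solution with the same $y_0$ and $h$. Put $w:=y-\tilde y$. We apply \eqref{eq:r} with $U=(y,\mean y)$ and $V=(\tilde y,\mean{\tilde y})$. H\"older's inequality with $\frac56=\frac13+\frac12$ and the embedding $H^1\hookrightarrow L^6$ yield
\[
\norm{f(U)-f(V)}_{L^{6/5}}\le\beta\norm w_{L^2},\qquad
\beta:=C\big(1+\norm y_{H^1}^2+\norm{\tilde y}_{H^1}\big)\in L^2(0,T).
\]
In particular $f(U)-f(V)\in L^2(0,T;L^{6/5}(\Omega))$, and we may test the equation for $w$ with $w$. This gives
\[
\frac12\frac{\mathrm d}{\mathrm dt}\norm w_{L^2}^2+\norm{\nabla w}_{L^2}^2
\le C\beta\norm w_{L^2}\norm w_{H^1}
\le\norm{\nabla w}_{L^2}^2+C(1+\beta^2)\norm w_{L^2}^2 .
\]
Since $w(0)=0$ and $\beta^2\in L^1(0,T)$, Gronwall's lemma shows that $w=0$.

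For \eqref{eq:shadow} with $\tau$ fixed, take $U=(u,\xi)$, $V=(\tilde u,\tilde\xi)$, $w=u-\tilde u$ and $\zeta=\xi-\tilde\xi$. The functions $\xi$ and $\tilde\xi$ are bounded, so the same argument gives $\norm{f(U)-f(V)}_{L^{6/5}}\le\beta(\norm w_{L^2}+|\zeta|)$ for some $\beta\in L^2(0,T)$. As $\tau\zeta'=\mean w-\zeta$, Gronwall's lemma applies to $\norm w_{L^2}^2+\zeta^2$.

\end{document}
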